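\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[round]{natbib}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathrm{F}}
\newcommand\eps{\varepsilon}
\newcommand\pmin{p_{\min}}
\newcommand\dotp[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Pairs}{Pairs}
\DeclareMathOperator{\Triples}{Triples}
\newcommand\hPairs{\widehat{\Pairs}}
\newcommand\hTriples{\widehat{\Triples}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Spectral Recovery\\ for Latent Dirichlet Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In latent Dirichlet allocation (LDA), every document draws its words from
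several hidden topics. Anandkumar, Foster, Hsu, Kakade, and Liu showed that
the topics and their prior can be recovered from three words per document, by
applying two singular value decompositions (SVDs) to suitably corrected
moments. The substance of their theorem is that the corrected moments are
diagonal in the basis of topics.

We give a short, self-contained proof of this theorem. Multiplying the
Dirichlet density by a coordinate raises one parameter by one, so the third
moment can be read off from the second, and the correction terms appear on
their own. The argument uses no case analysis, generating function, or
auxiliary random variable. We also reprove the accompanying finite sample
guarantee, treating both SVDs with one elementary inequality. The resulting
error bound is smaller than the original by a factor of order
$k/\sqrt{\pmin}$, where $k$ is the number of topics and $\pmin$ is the least
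expected topic proportion.
\end{abstract}

\section{Introduction}

Words that occur in the same document are correlated, and topic models
attribute this correlation to a small number of hidden themes. In latent
Dirichlet allocation \citep{BNJ03}, a topic is a distribution over the
vocabulary, and a document mixes the topics in proportions drawn from a
Dirichlet distribution. The learner sees the words and must find the topics.

The method of moments gives an exact solution to this problem. If each
document had a single topic, the pair and triple frequencies would be sums of
rank one terms, one for each topic, and linear algebra would separate these
terms. Mixing the topics creates cross terms. \citet{AFHKL12} found
corrections which cancel all of the cross terms and which depend only on the
sum of the Dirichlet parameters. Their algorithm, Excess Correlation Analysis
(ECA), diagonalizes the corrected moments.

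This paper gives a simpler analysis of ECA for LDA. The algorithms and the
hypotheses are those of \citet{AFHKL12}, and none of their lemmas is assumed.

\subsection{Summary of Contributions}

We first prove the main theorem of \citet[Theorem 4.3]{AFHKL12}, with all
three of its conclusions (Theorem~\ref{thm:lda} below). The only property of
the Dirichlet density $p_\alpha$ that we need is
\[
h_i\,p_\alpha(h)=\frac{\alpha_i}{\alpha_0}\,p_{\alpha+e_i}(h).
\]
We apply it to whole vectors and matrices in the observed space. This gives
the mean, the second moment, and the third moment in one step each. The third
moment comes out already split into the correction terms and the diagonal
part, so no individual entry is ever computed. The complete proof consists of
Appendix~\ref{app:dirichlet} and the standard diagonalization argument in
Section~\ref{sec:eca}.

We then prove their sample complexity theorem
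\citep[Theorem 5.1]{AFHKL12}, with $k^2/\pmin^{3/2}$ in place of
$k^3/\pmin^2$ (Theorem~\ref{thm:samples}). The original proof has six lemmas
and invokes Weyl's theorem, two forms of Wedin's theorem, a formula for
canonical angles, and a tail bound on the sphere. Ours uses a residual
inequality, proved by expanding two squares, once for each SVD. Beyond basic
linear algebra and probability, it quotes only the bounded differences
inequality.

\subsection{Related Work}

We know of three approaches to the diagonal form of the moments. The first is
to compute entries. \citet{AFHKL12} evaluate $\E[h_ih_jh_l]$ for each pattern
of equal indices, assemble a tensor from the results, contract it, and check
the corrections term by term; see also \citet{AGHKT14} and \citet{Moitra18}.
Recent work such as \citet{Jiang26} still starts from the explicit third
moment. \citet{DCTN25} extend the formula to all orders by an induction over
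set partitions, and \citet{AA17} treat normalized infinitely divisible priors
through an integral formula for the entries.

The second approach uses a transform. \citet{NH26} obtain the weighted power
sums of the topics along any direction from the Markov--Krein identity of
\citet{CR90}, by a recursion on coefficients. The matrices used in ECA then
follow by polarization.

The third uses independence. \citet{PBL15} model the document length so that
the topic intensities become independent gamma variables, whose cumulants are
diagonal. Their statistics differ from those of ECA. The same idea applies to
ECA if $h$ is multiplied by an independent gamma variable. One then needs the
gamma representation of the Dirichlet distribution, the moments of the gamma
distribution, and the conversion from moments to cumulants. Our argument
needs neither this representation nor the transform.

The tools we use are classical. The identity displayed above is Dirichlet
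conjugacy, or one step of the P\'olya urn \citep{BM73}, and conditioning on a
draw is a familiar way to find moments of a Dirichlet process
\citep[Chapter 4]{GV17}. Our contribution to the exact theorem is to apply it
in a form that produces the ECA corrections directly. Whitening followed by a
random contraction is the argument of \citet{AFHKL12}, who trace it to
\citet{Chang96} and \citet{CC96}. In the finite sample analysis we keep their
comparison of the whitened topics with a nearby orthonormal basis, and we
follow the concentration argument of \citet{AHK12}.
Lemma~\ref{lem:residual} is a single-vector form of an inequality of
\citet{AY81}. Locating eigenvectors and singular vectors by their residuals
is the method of \citet{DK70} and \citet{Wedin72}.

\section{The Dirichlet Model}

Let $\alpha\in\R^k$ have positive entries, with sum $\alpha_0$. The topic
proportions of a document form a random probability vector $h\in\R^k$ with
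density
\[
p_\alpha(h):=\frac{\Gamma(\alpha_0)}{\prod_i\Gamma(\alpha_i)}
\prod_i h_i^{\alpha_i-1}.
\]
The topics are probability vectors $O_1,\dots,O_k\in\R^d$, arranged as the
columns of a matrix $O$. Three words of the document are encoded as standard
basis vectors $x_1,x_2,x_3\in\R^d$. Given $h$, they are independent and
satisfy $\E[x_v\mid h]=Oh$.

\begin{assumption}
The columns of $O$ are linearly independent.
\end{assumption}

We write $e_i$ for the standard basis vectors and $\vec 1$ for the all-ones
vector. If $A$ has linearly independent columns, then
$A^+:=(A^\top A)^{-1}A^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or
spectral norm, $\|\cdot\|_\F$ the Frobenius norm, and $\sigma_k(\cdot)$ the
$k$-th largest singular value.

\section{Excess Correlation Analysis (ECA)}\label{sec:eca}

The algorithm is given $\alpha_0$. With $\mu:=\E[x_1]$ and
$S:=\E[x_1x_2^\top]$, the corrected moments of \citet{AFHKL12} are
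\begin{align*}
\Pairs&:=S-\frac{\alpha_0}{\alpha_0+1}\,\mu\mu^\top,\\
\Triples(\eta)&:=\E[x_1x_2^\top\dotp{\eta,x_3}]
-\frac{\alpha_0}{\alpha_0+2}
\bigl(S\eta\mu^\top+\mu\eta^\top S+\dotp{\eta,\mu}S\bigr)
+\frac{2\alpha_0^2\,\dotp{\eta,\mu}\,\mu\mu^\top}{(\alpha_0+1)(\alpha_0+2)}.
\end{align*}

\begin{algorithm}[ht]
\caption{ECA for LDA \citep[Algorithm 3]{AFHKL12}}\label{alg:lda}
\textbf{Input:} $\theta\in\R^k$, $\Pairs$, and $\Triples$.
\begin{enumerate}
\item \textbf{Reduce:} Choose $U\in\R^{d\times k}$ with the same range as
$\Pairs$.
\item \textbf{Whiten:} Choose $V\in\R^{k\times k}$ so that $W:=UV$ satisfies
$W^\top\Pairs W=I$.
\item \textbf{SVD:} Collect the left singular vectors of
$W^\top\Triples(W\theta)W$ whose singular values have multiplicity one.
\item \textbf{Normalize:} For each collected vector $v$, output $(W^+)^\top v$
divided by the sum of its entries.
\end{enumerate}
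\end{algorithm}

\begin{theorem}[Exact recovery]\label{thm:lda}
In the LDA model, the following hold.
\begin{itemize}
\item (No False Positives) Whatever $\theta\in\R^k$ is used, each output of
Algorithm~\ref{alg:lda} is a column of $O$.
\item (Topic Recovery) If $\theta$ is uniform on the unit sphere, then almost
surely every column of $O$ is output.
\item (Parameter Recovery) The prior is given by
$\alpha=\alpha_0(\alpha_0+1)\,O^+\Pairs\,(O^+)^\top\vec 1$.
\end{itemize}
\end{theorem}

The theorem rests on the diagonal form of the moments, which we derive in
Appendix~\ref{app:dirichlet}.

\begin{lemma}\label{lem:moments}
With $w_i:=\alpha_i/(\alpha_0(\alpha_0+1))$,
\[
\Pairs=\sum_i w_i\,O_iO_i^\top,\qquad
\Triples(\eta)=\frac{2}{\alpha_0+2}\sum_i w_i\dotp{\eta,O_i}\,O_iO_i^\top .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lda}]
By the lemma, $\Pairs$ has the same range as $O$ and is positive definite on
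that range. Hence $W$ exists and $\range(W)=\range(O)$. The $k$ vectors
$m_i:=\sqrt{w_i}\,W^\top O_i$ satisfy $\sum_i m_im_i^\top=I$, so they form an
orthonormal basis of $\R^k$. Also,
\[
W^\top\Triples(W\theta)W
=\frac{2}{\alpha_0+2}\sum_i\dotp{\theta,W^\top O_i}\,m_im_i^\top .
\]
The singular values of this matrix are
$\frac{2}{\alpha_0+2}|\dotp{\theta,W^\top O_i}|$. If the $i$-th of them has
multiplicity one, its left singular vector is $\pm m_i$. Since
$(W^+)^\top W^\top$ is the orthogonal projection onto $\range(O)$, we have
$(W^+)^\top(\pm m_i)=\pm\sqrt{w_i}\,O_i$, which normalizes to $O_i$. This is
the first claim.

Singular values $i\ne j$ coincide only if $\theta$ is orthogonal to one of
the nonzero vectors $m_i/\sqrt{w_i}\pm m_j/\sqrt{w_j}$. That has probability
zero, which gives the second claim. The third holds because
$O^+\Pairs(O^+)^\top=\diag(w)$.
\end{proof}

\begin{remark}[Other observation models]
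The proof of Lemma~\ref{lem:moments} uses only that the $x_v$ are
conditionally independent with mean $Oh$, and that the moments exist. For any
such observations, the vectors $(W^+)^\top v$ are the columns of $O$ up to
sign and the factors $\sqrt{w_i}$.
\end{remark}

\section{Sample Complexity}\label{sec:samples}

Algorithm~\ref{alg:emp} replaces expectations by averages over documents.
These averages need not be symmetric, and the analysis does not require them
to be.

\begin{algorithm}[ht]
\caption{Empirical ECA for LDA \citep[Algorithm 5]{AFHKL12}}\label{alg:emp}
\textbf{Input:} $k$, $\alpha_0$, $\theta\in\R^k$, and $N$ independent
documents.
\begin{enumerate}
\item \textbf{Average:} Form $\hPairs$ and $\hTriples$ from the sample means
of $x_1$, $x_1\otimes x_2$, and $x_1\otimes x_2\otimes x_3$.
\item \textbf{Whiten:} Put $\hat W:=U\Sigma^{-1/2}$, where the diagonal matrix
$\Sigma$ holds the top $k$ singular values of $\hPairs$, and $U$ holds
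corresponding orthonormal left singular vectors.
\item \textbf{SVD:} Compute orthonormal left singular vectors $v_1,\dots,v_k$
of $\hat W^\top\hTriples(\hat W\theta)\hat W$.
\item \textbf{Scale:} For each $j$, output
$\hat O_j:=\frac{\alpha_0+2}{2}
\bigl[(\hat Wv_j)^\top\hTriples(\hat Wv_j)\hat Wv_j\bigr](\hat W^+)^\top v_j$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Recovery from samples]\label{thm:samples}
Let $\delta\in(0,1)$, $\pmin:=\min_i\alpha_i/\alpha_0$, and
$\eps:=(1+\sqrt{\ln(3/\delta)})/\sqrt N$. Suppose $N$ is large enough that
\[
\eps\le\frac{\pmin\,\sigma_k(O)^2}{6(\alpha_0+1)}.
\]
With probability greater than $1-\delta$, the sample has the following
property. If $\theta$ is uniform on the unit sphere, then with probability
greater than $3/4$ the outputs of Algorithm~\ref{alg:emp} can be ordered so
that, for every $i$,
\[
\|\hat O_i-O_i\|\le
c\,\frac{(\alpha_0+1)^2\,k^2}{\pmin^{3/2}\,\sigma_k(O)^3}\,\eps .
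\]
Here $c$ is a universal constant.
\end{theorem}

Appendix~\ref{app:samples} contains the proof.

\begin{remark}[Comparison with the original bound]
The condition on $N$ is the one in \citet[Theorem 5.1]{AFHKL12}. Their bound
follows from ours, since $k^2/\pmin^{3/2}\le k^3/\pmin^2$ and
$1+\sqrt{\ln(3/\delta)}\le3(1+\sqrt{\ln(1/\delta)})$.
\end{remark}

\section{Discussion: Where the Savings Come From}

In the exact theorem, a case analysis arises only when moments are computed
entry by entry. The matrix formula for the second moment holds for every
$\alpha$, and evaluating it at $\alpha+e_i$ accounts for all coincidences of
indices at once.

In the finite sample theorem, the residual inequality controls the
reconstruction matrix directly, so there is no need to perturb a subspace or
a pseudo-inverse. It also keeps each spectral gap separate. A rare topic must
be rescaled by a large factor, but its gaps are larger by the same factor,
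and this cancellation saves $\pmin^{-1/2}$. The factor $k$ is saved by
measuring errors in the Frobenius norm throughout, including after the random
contraction. We do not claim that the resulting exponents are optimal.

\appendix

\section{Analysis with Dirichlet Factors}\label{app:dirichlet}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
By conditional independence, each $x_v$ in the moments may be replaced by
$y:=\sum_i h_iO_i$. Clear the denominators by setting
\[
a:=\alpha_0\E[y],\qquad
Q:=\alpha_0(\alpha_0+1)\E[yy^\top],\qquad
R:=\alpha_0(\alpha_0+1)(\alpha_0+2)\E[\dotp{\eta,y}yy^\top],
\]
and $D:=Q-aa^\top$. The definitions of the corrected moments then read
\begin{equation}\label{eq:defs}
\begin{aligned}
\alpha_0(\alpha_0+1)\Pairs&=D,\\
\alpha_0(\alpha_0+1)(\alpha_0+2)\Triples(\eta)
&=R-\dotp{\eta,a}Q-D\eta a^\top-a\eta^\top D .
\end{aligned}
\end{equation}
Since $\Gamma(t+1)=t\,\Gamma(t)$, we have
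$\alpha_0h_i\,p_\alpha(h)=\alpha_i\,p_{\alpha+e_i}(h)$. That is, for every
parameter $\alpha$ and every bounded function $f$ of $h$,
\begin{equation}\label{eq:shift}
\alpha_0\,\E_\alpha[h_if]=\alpha_i\,\E_{\alpha+e_i}[f].
\end{equation}
Taking $f=1$ gives $a=\sum_i\alpha_iO_i$. The shift $\alpha\to\alpha+e_i$
therefore turns $a$ into $a+O_i$ (and $\alpha_0$ into $\alpha_0+1$), so
taking $f=y^\top$ gives
\[
Q=\sum_i\alpha_iO_i(a+O_i)^\top=aa^\top+\sum_i\alpha_iO_iO_i^\top .
\]
Hence $D=\sum_i\alpha_iO_iO_i^\top$, and the shift turns $Q$ into
$Q+O_ia^\top+aO_i^\top+2O_iO_i^\top$. Taking $f=yy^\top$ now gives
\begin{align*}
R&=\sum_i\alpha_i\dotp{\eta,O_i}
\bigl(Q+O_ia^\top+aO_i^\top+2O_iO_i^\top\bigr)\\
&=\dotp{\eta,a}Q+D\eta a^\top+a\eta^\top D
+2\sum_i\alpha_i\dotp{\eta,O_i}O_iO_i^\top .
\end{align*}
The first three terms are exactly those subtracted in \eqref{eq:defs}.
\end{proof}

\section{Sample Complexity Analysis}\label{app:samples}

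We write $X\lesssim X'$ if $X\le CX'$ for a universal constant $C$. A matrix
that depends linearly on a vector is regarded as a three-way array; for
instance, $u^{\otimes3}$ is the map $\eta\mapsto\dotp{\eta,u}uu^\top$.
Applying a matrix $L$ to one index of an array multiplies its Frobenius norm
by at most $\|L\|$. Put
\[
b:=\sqrt{\alpha_0+1},\qquad
\gamma_i:=w_i^{-1/2},\qquad
s:=\frac{\sigma_k(O)}{\max_i\gamma_i}=\frac{\sigma_k(O)\sqrt{\pmin}}{b},\qquad
\rho:=\frac{b^2\eps}{s^3}.
\]
The hypothesis of Theorem~\ref{thm:samples} is $\eps\le s^2/6$, and the error
bound to be proved is $c\,k^2\rho/b$.

Let $A$ have columns $A_i:=O_i/\gamma_i$. Lemma~\ref{lem:moments} says that
$\Pairs=AA^\top$ and
$\frac{\alpha_0+2}{2}\Triples=\sum_i\gamma_iA_i^{\otimes3}$. Because
$\sum_iw_i=1/b^2$ and $\sigma_k(O)\le\|O_i\|\le1$,
\begin{equation}\label{eq:scales}
1\le b\le\gamma_i\le1/s,\qquad s\le\sigma_k(A)\le\|A\|\le\|A\|_\F\le1/b .
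\end{equation}
By Lemma~\ref{lem:tail}, with probability greater than $1-\delta$,
\begin{equation}\label{eq:event}
\|\hPairs-\Pairs\|_\F\le3\eps,\qquad\|\hTriples-\Triples\|_\F\le13\eps .
\end{equation}
Fix a sample for which this holds, and define
\[
T(\theta):=\tfrac{\alpha_0+2}{2}\,\hat W^\top\hTriples(\hat W\theta)\hat W,
\qquad Y:=(\hat W^+)^\top=U\Sigma^{1/2}.
\]
For each left singular vector $v$ of $T(\theta)$ that it computes,
Algorithm~\ref{alg:emp} outputs $(v^\top T(v)v)\,Yv$. This output is the same
for $v$ and $-v$.

\subsection{Perturbation Lemmas}

For a symmetric matrix $G$, let $|G|$ be obtained by replacing each
eigenvalue with its absolute value.

\begin{lemma}[Residual inequality]\label{lem:residual}
Let $G$ be symmetric and let $E$ be any matrix of the same size. If
$(G+E)z=\tau u$ and $(G+E)^\top u=\tau z$ with $\tau\ge0$, then
\[
\bigl\||G|u-\tau u\bigr\|^2\le\|Ez\|^2+\|E^\top u\|^2 .
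\]
\end{lemma}

\begin{proof}
Use an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_i$.
Coordinate $i$ contributes to the right side
\[
(\tau u_i-\lambda_iz_i)^2+(\tau z_i-\lambda_iu_i)^2
=(\tau^2+\lambda_i^2)(u_i^2+z_i^2)-4\tau\lambda_iu_iz_i
\ge(\tau-|\lambda_i|)^2(u_i^2+z_i^2),
\]
and it contributes $(\tau-|\lambda_i|)^2u_i^2$ to the left side.
\end{proof}

\begin{lemma}[Whitening]\label{lem:whiten}
The matrix $\hat W$ is well defined, and $\R^k$ has an orthonormal basis
$m_1,\dots,m_k$, not depending on $\theta$, such that
\[
\|Y\|\lesssim1/b,\qquad
\|\gamma_iYm_i-O_i\|\lesssim\rho/b,\qquad
\Bigl\|T-\sum_i\gamma_im_i^{\otimes3}\Bigr\|_\F\lesssim\rho .
\]
\end{lemma}

\begin{proof}
Every unit vector $x$ in the $k$-dimensional space $\range(A)$ satisfies
$\|\hPairs\,x\|\ge s^2-3\eps\ge s^2/2$. So $\Sigma$ is invertible and
$\|\hat W\|=\|\Sigma^{-1/2}\|\le\sqrt2/s$. Also
$\|Y\|^2=\|\hPairs\|\le\|A\|^2+3\eps\le2/b^2$, which is the first claim.

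Apply Lemma~\ref{lem:residual} with $G=|G|=AA^\top$ and $G+E=\hPairs$, and
sum over the top $k$ singular pairs. The left vectors are orthonormal, as are
the right ones, so $\|AA^\top U-U\Sigma\|_\F\le3\sqrt2\,\eps$. Put
$\hat M:=\hat W^\top A$. Multiplying by $\Sigma^{-1/2}$ on the right, and
then by $\hat W^\top$ on the left, gives
\[
\|A\hat M^\top-Y\|_\F\le6\eps/s,\qquad
\|\hat M\hat M^\top-I\|_\F\le9\eps/s^2 .
\]
Replace each singular value in an SVD of $\hat M$ by $1$ to get an orthogonal
matrix $M$, with columns $m_i$. As $|t-1|\le|t^2-1|$ for $t\ge0$, we have
$\|\hat M-M\|_\F\le9\eps/s^2$, and hence $\|\hat M\|\le5/2$. Since
$O_i=\gamma_iAM^\top m_i$, the second claim follows from \eqref{eq:scales}:
\[
\|\gamma_iYm_i-O_i\|\le\gamma_i\|Y-AM^\top\|
\le\frac1s\Bigl(\frac{6\eps}{s}+\frac{9\eps}{bs^2}\Bigr)
\le\frac{15\eps}{bs^3}\le\frac{15\rho}{b}.
\]

For the third claim, let $\hat m_i=\hat W^\top A_i$ be the columns of
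$\hat M$. By \eqref{eq:event},
\[
\Bigl\|T-\sum_i\gamma_i\hat m_i^{\otimes3}\Bigr\|_\F
\le13\,b^2\eps\,\|\hat W\|^3\lesssim\rho .
\]
Now change $\hat m_i$ to $m_i$ in one tensor factor at a time. Up to the
order of the indices, each of the three differences is the array
$\sum_i\gamma_i(\hat m_i-m_i)\otimes e_i\otimes e_i$ with $M$ or $\hat M$
applied to each of its last two indices. Its norm is therefore
$\lesssim(\max_i\gamma_i)\|\hat M-M\|_\F\lesssim\eps/s^3\le\rho$.
\end{proof}

\subsection{SVD Accuracy}

\begin{lemma}\label{lem:svd}
With probability greater than $3/4$ over $\theta$, the following holds. For
every unit left singular vector $v$ of $T(\theta)$ there is an index $i$ such
that, after possibly changing the sign of $v$,
\[
\gamma_i\|v-m_i\|\lesssim k^2\rho,\qquad
|v^\top T(v)v-\gamma_i|\lesssim k^2\rho .
\]
\end{lemma}

\begin{proof}
The conclusion depends only on the direction of $\theta$, so we may take
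$\theta$ to be a standard Gaussian vector. With
$E:=T-\sum_i\gamma_im_i^{\otimes3}$,
\[
T(\theta)=G+E(\theta),\qquad G:=\sum_i\gamma_ig_i\,m_im_i^\top,
\]
where the $g_i:=\dotp{\theta,m_i}$ are independent standard normals. The
eigenvalues of $|G|$ are $t_i:=\gamma_i|g_i|$. We claim that with probability
greater than $3/4$,
\begin{equation}\label{eq:good}
\|E(\theta)\|_\F\le3\|E\|_\F
\qquad\text{and}\qquad
|t_i-t_j|\ge\frac{\max(\gamma_i,\gamma_j)}{8k^2}\quad\text{for all }i\ne j .
\end{equation}
Since $\E\|E(\theta)\|_\F^2=\|E\|_\F^2$, the first condition fails with
probability at most $1/9$. For a pair with $\gamma_i\ge\gamma_j$, condition
on $g_j$. Failure then confines $|g_i|$, whose density is below $1$, to an
interval of length $1/(4k^2)$. There are fewer than $k^2/2$ pairs, and
$1/9+1/8<1/4$, so the claim holds.

Assume \eqref{eq:good}, and let $v$ have singular value $\tau$. Choose $i$
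with $t_i$ nearest to $\tau$, so that $|t_j-\tau|\ge|t_j-t_i|/2$ for all $j$.
Write $v=\sum_j\xi_jm_j$, and fix the sign so that $\xi_i\ge0$.
Lemmas~\ref{lem:residual} and~\ref{lem:whiten} give
$\sum_j(t_j-\tau)^2\xi_j^2\le2\|E(\theta)\|^2\lesssim\rho^2$. Hence
\[
\sum_{j\ne i}\max(\gamma_i,\gamma_j)^2\,\xi_j^2\lesssim(k^2\rho)^2 .
\]
The first bound follows, because
$\|v-m_i\|^2=2(1-\xi_i)\le2(1-\xi_i^2)=2\sum_{j\ne i}\xi_j^2$. For the
second, note that $v^\top T(v)v=\sum_j\gamma_j\xi_j^3+v^\top E(v)v$, that
$1-\xi_i^3\le3(1-\xi_i)\le3\|v-m_i\|$, and that $\sum_j\xi_j^2=1$. Thus
\[
|v^\top T(v)v-\gamma_i|
\le3\gamma_i\|v-m_i\|+\Bigl(\sum_{j\ne i}\gamma_j^2\xi_j^2\Bigr)^{1/2}
+\|E\|_\F\lesssim k^2\rho .\qedhere
\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Work on the event of Lemma~\ref{lem:svd}. Let $v$ be one of $v_1,\dots,v_k$,
with the sign and the index $i$ given by that lemma, and put
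$\hat\gamma:=v^\top T(v)v$. The corresponding output satisfies
\[
\hat\gamma\,Yv-O_i
=(\hat\gamma-\gamma_i)Yv+\gamma_iY(v-m_i)+(\gamma_iYm_i-O_i).
\]
By Lemmas~\ref{lem:whiten} and~\ref{lem:svd}, each term has norm
$\lesssim k^2\rho/b$. If the $k$ vectors receive distinct indices, this
proves the theorem.

Otherwise, two orthogonal unit vectors are both at distance
$\lesssim k^2\rho/\gamma_i\le k^2\rho/b$ from the same $m_i$, which forces
$1\lesssim k^2\rho/b$. Any two columns of $O$ are at distance at most $2$.
So every output is at distance $\lesssim k^2\rho/b$ from every column, and
any ordering will do.
\end{proof}

\section{Tail Inequalities}

We use the bounded differences inequality \citep{McD89}: if $F$ is a function
of $N$ independent variables, and changing any one of them changes $F$ by at
most $\ell$, then $\Pr[F\ge\E F+t]\le\exp(-2t^2/(N\ell^2))$ for all $t>0$.

\begin{lemma}\label{lem:tail}
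The bounds \eqref{eq:event} hold with probability greater than $1-\delta$.
\end{lemma}

\begin{proof}
Let $Z$ be one of $x_1$, $x_1\otimes x_2$, and $x_1\otimes x_2\otimes x_3$.
It has one entry equal to $1$ and all others equal to $0$. Let $F$ be the
Frobenius distance between its sample mean and $\E Z$. Then
$\E F^2=(1-\|\E Z\|_\F^2)/N<1/N$, and changing one document changes $F$ by at
most $\sqrt2/N$. Therefore
\[
\Pr[F\ge\eps]\le\exp\bigl(-N(\eps-\E F)^2\bigr)<\delta/3 .
\]
Suppose all three distances are at most $\eps$. The raw moments, true or
empirical, have Frobenius norm at most $1$, so a tensor product of $r$ of
them has error at most $r\eps$. The definitions in Section~\ref{sec:eca} then
give an error of at most $(1+2)\eps$ for $\Pairs$, and at most
$(1+3\cdot2+2\cdot3)\eps$ for $\Triples$.
\end{proof}

\end{document}
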